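# EXPLICIT FILTERING AND THE DRIFT OF CONTINUATION PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic $M\|x\|^2/2$ on $R^N$, $N\ge4$, plus a smooth perturbation of amplitude at most $\epsilon$. The sum is convolved with a filter, by which we mean a bounded, rotation invariant probability density with finite variance, and the path of nondegenerate local minimizers is followed as the scale of the filter decreases. We prove that the distance of this path from the origin is bounded, uniformly in the scale and the perturbation, if and only if the filter is a Gaussian or a Student $t$ density. The worst distance has order $N^{1/4}\sqrt{\epsilon/M}$ for the Gaussian. It has order $\sqrt{(\epsilon/M)\log N}$ for a Student filter with a fixed number of degrees of freedom, and no filter achieves a smaller order. For every other filter, including the average over a ball, an arbitrarily small perturbation can carry the path arbitrarily far without a bifurcation.

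**Key words.** Implicit filtering, diffusion equation method, continuation, lower bounds

**AMS(MOS) subject classifications.** 65K05, 65K10, 90C26

## 1. Introduction.

In this paper we determine how far the error estimate for implicit filtering in [5] can be improved by filtering exactly and following the minimizer from one scale to the next. We state the results and prove the upper bounds in this section. In § 2 we construct a perturbation that transports the minimizer as the scale is reduced, and in § 3 we apply it to obtain matching lower bounds.

The objective functions are those of the model problem in [5], taken in $N$ unconstrained variables:

$$f(x)=M\|x\|^2/2+\phi(x),\qquad |\phi(x)|\le\epsilon. \tag{1.1}$$

The perturbation $\phi$ is smooth and each of its derivatives is bounded, but no limit is placed on the size of the derivatives.

For $N=1$, Gilmore, Kelley, Miller, and Williams [5, Proposition 1.1] show that a forward difference iteration with suitable parameters and scale $h\ge\sqrt\epsilon$ stops at a point $x=O(h/M)$. For a decreasing sequence of scales ending at $h$ they give the estimate $O(h+\epsilon/h)$. They compare the scale with the time parameter of the explicit filtering method of [8], and they suggest that $M$ and $\epsilon$ govern algorithms of this kind in any dimension.

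Since $\epsilon$ is usually unknown, the scale may be reduced too far, and one would like to remove the term $\epsilon/h$. Following a stable zero of the forward difference gradient $\nabla_hf$ does not remove it. To see this, let $N\ge2$ and $\mathbf 1=(1,\dots,1)$. Take $\phi=\epsilon$ near the line spanned by $\mathbf 1$, and $\phi=-\epsilon$ at distance $h_{\min}/2$ or more from that line. For $h\ge h_{\min}$ and $x$ near the line,

$$\nabla_hf(x)=Mx+(Mh/2-2\epsilon/h)\mathbf 1 .$$

Thus $(2\epsilon/(Mh)-h/2)\mathbf 1$ is a path of zeros with Jacobian $MI$.

The algorithm in [5] is protected from this example by its line search. That search requires a decrease in the unfiltered $f$, so $\|x\|^2$ can never grow by more than $4\epsilon/M$. Our question is whether a better filter can give such protection by itself.

A *filter* is a bounded, rotation invariant probability density $K$ on $R^N$ with finite second moment. If $Y$ has density $K$, the filtered objective at scale $h\ge0$ is

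$$f_h(x)=\mathbf E\,f(x+hY). \tag{1.2}$$

The Gaussian gives the method of [8]. The uniform density on the unit ball is the explicit counterpart of implicit filtering: by the divergence theorem, its $\nabla f_h$ is the average of $\nabla_hf$ over all orientations of the coordinate axes.

Approximating $K$ in $L^1$ by smooth functions of compact support shows that $\nabla^2f_h\to MI$ uniformly as $h\to\infty$. Hence the following idealized method is well defined, by the implicit function theorem.

ALGORITHM 1.1. *Algorithm* `exfilter`$(f,K)$

1. *For all sufficiently large $h$, let $x(h)$ be the unique critical point of $f_h$.*
2. *Decrease $h$, and continue the solution $x(h)$ of $\nabla f_h(x)=0$ for as long as $\nabla^2f_h(x(h))$ remains positive definite.*

We call $x(h)$ the *path*. The path is *complete* if it is defined and continuous, with positive definite Hessian, for all $h\ge0$. A complete path meets no bifurcation and ends at a nondegenerate local minimizer of $f$.

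The *Student filter* with $\nu>2$ degrees of freedom is proportional to $(1+\|y\|^2/\nu)^{-(N+\nu)/2}$. It is the density of

$$Y=Z/\sqrt V, \tag{1.3}$$

where $Z$ is standard normal in $R^N$ and $\nu V$ is an independent chi-squared variable with $\nu$ degrees of freedom. We include the Gaussian as the case $\nu=\infty$, $V=1$. Dilating a filter only relabels the scales, so we also call the dilates of these densities Student filters.

THEOREM 1.1. *Let $N\ge4$ and let $K$ be a Student filter with $2<\nu\le\infty$. Set*

$$d=\min(N,\nu),\qquad \Psi=\sqrt d\,\bigl(1+\log(N/d)\bigr).$$

*For every $f$ of the form* (1.1), *the path satisfies $\|x(h)\|^2\le11\,\Psi\epsilon/M$ wherever it is defined. For some such $f$, the path is complete and $\|x(0)\|^2\ge c\,\Psi\epsilon/M$, where $c>0$ is an absolute constant.*

THEOREM 1.2. *Let $N\ge4$ and let $K$ be a filter that is neither Gaussian nor Student. Write $h_{\min}=e^{-\ell}\sqrt{\epsilon/M}$. There is $c_K>0$ such that, for every sufficiently large $\ell$, some $f$ of the form* (1.1) *has a complete path with*

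$$\|x(h)\|^2\ge c_K\,\ell\,\epsilon/M\qquad\text{for all }0\le h\le h_{\min}.$$

*If, in addition, the distributional gradient of $K$ is a measure with $\int(1+\|y\|)\,|\nabla K|<\infty$, as it is for the ball, then this order is sharp: for $\ell\ge1$, every path that reaches the scale $h_{\min}$ has $\|x(h_{\min})\|^2\le C_K\,\ell\,\epsilon/M$.*

For the ball, therefore, continuation improves the growth of the error from $1/h$ to $\sqrt{\log(1/h)}$, and no further. For the Gaussian $\Psi=\sqrt N$, while $\nu=3$ gives $\Psi=O(\log N)$. In all cases $\Psi\ge\sqrt d+\log(N/d)\ge\log N$. Hence the best error attainable with any filter has order $\sqrt{(\epsilon/M)\log N}$, and no choice of filters gives `exfilter` a bound that depends on $M$ and $\epsilon$ alone.

Paths of minimizers of Gaussian convolutions are studied in [9] and [10]. The closest earlier estimate is that of [9], which uses the heat equation to bound the final objective value by quantities computed from the particular objective. The analysis of the ball filter in [6] assumes that minimizers at successive scales are close. Student kernels have been used for gradient estimation in [4]. The lower bounds in [11] and [12] come from a limit on the number of function evaluations, whereas here all integrals are exact.

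In image analysis, the Gaussian is singled out by requiring that smoothing neither create nor enhance extrema [1], [7], and weaker axioms admit the Poisson kernel [3]. Our Gaussian upper bound uses the same maximum principle, and our Student bound uses the elliptic equation of [2]. To our knowledge, the classification by drift, the bound for Student paths, and the lower bounds are new.

Measuring $x$ and $h$ in units of $\sqrt{\epsilon/M}$, and $f$ in units of $\epsilon$, we assume from now on that $M=\epsilon=1$.

*Proof of the upper bounds.* Let $v(x,h)=\mathbf E\,\phi(x+hY)$ and

$$w(h)=\|x(h)\|^2/2+v(x(h),h).$$

Along the path,

$$x(h)=-\nabla v,\qquad w'=v_h,\qquad \|x(h)\|^2\le2w(h)+2. \tag{1.4}$$

Under the last assumption of Theorem 1.2, integration by parts gives

$$h\nabla v=-\int\phi(x+hy)\,\nabla K,\qquad hv_h=-\int\phi(x+hy)\,(NK+y\cdot\nabla K).$$

Both are bounded in terms of $K$. Hence $w(1)\le C$ and $|w'(h)|\le C/h$, and integration from $e^{-\ell}$ to $1$ proves the upper bound in that theorem.

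Now let $Y$ be given by (1.3). Differentiating the density of $Z$ gives

$$h\nabla v=\mathbf E\bigl[\phi(x+hY)\sqrt V\,Z\bigr],\qquad hv_h=\mathbf E\bigl[\phi(x+hY)(\|Z\|^2-N)\bigr].$$

For finite $\nu$, differentiating the density of $V$ instead gives $hv_h=\mathbf E[\phi(x+hY)\,\nu(1-V)]$. The last two weights have mean zero and variances $2N$ and $2\nu$. Also $\mathbf E\sqrt V|e\cdot Z|\le1$ for every unit vector $e$. Therefore

$$\|x(h)\|\le1/h,\qquad |w'(h)|\le\sqrt{2d}/h. \tag{1.5}$$

Set $h_1=d^{-1/4}$ and $h_0=d^{1/4}N^{-1/2}\le h_1$. Using the first estimate for $h\ge h_1$ and the second on $[h_0,h_1]$, we obtain

$$w(h)\le\sqrt d/2+1+\sqrt{d/2}\,\log(N/d)\qquad\text{for }h\ge h_0. \tag{1.6}$$

Below $h_0$ we use the positivity of $H=I+\nabla^2v$ on the path, which implies $\Delta v>-N$. We claim that

$$-w'(h)\le|w'(h_0)|+2Nh_0\qquad\text{for }0<h\le h_0. \tag{1.7}$$

For the Gaussian, $v_h=h\Delta v$, so $-w'\le Nh$ and the claim follows.

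For finite $\nu$, the density of $hY$ is a constant multiple of $h^\nu(\nu h^2+\|y\|^2)^{-(N+\nu)/2}$. Direct differentiation shows that this function, and hence $v$, satisfies

$$v_{hh}=(\nu-1)v_h/h-\nu\Delta v.$$

Differentiating $x(h)+\nabla v=0$ gives $\nabla v_h=-Hx'$. Consequently

$$w''=v_{hh}-x'^THx'\le(\nu-1)w'/h+\nu N,$$

that is, $(h^{1-\nu}w')'\le\nu Nh^{1-\nu}$. Integrate from $h$ to $h_0$, and use $\int_h^{h_0}t^{1-\nu}dt\le h_0h^{1-\nu}/(\nu-1)$. This gives

$$-w'(h)\le-(h/h_0)^{\nu-1}w'(h_0)+\frac{\nu}{\nu-1}Nh_0,$$

which implies (1.7).

By (1.5) and (1.7), $w(h)\le w(h_0)+\sqrt{2d}+2\sqrt d$ for $h\le h_0$. With (1.4) and (1.6),

$$\|x(h)\|^2\le(5+2\sqrt2)\sqrt d+4+\sqrt{2d}\,\log(N/d)\le11\Psi .$$

The case $h=0$ follows by continuity. □

For $h>0$, the argument for Student filters applies to every measurable $\phi$ with $|\phi|\le\epsilon$, so it also covers discontinuous noise.

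## 2. A Traveling Well.

Write $x=(x_1,z)$ and $Y=(Y_1,Y')$, with $z,Y'\in R^n$ and $n=N-1\ge3$. A filter centered on the $x_1$ axis samples points at distance about $h\|Y'\|$ from that axis. We place a well at an axial position that depends on $\log\|z\|$. The filtered well then travels along the axis as $h$ decreases, and takes the minimizer with it.

We first note that

$$\mathbf E\,\|Y'\|^{-5/2}<\infty. \tag{2.1}$$

Indeed, $\|Y'\|=\|Y\|\sin\vartheta$, where $\vartheta$ is independent of $\|Y\|$ and has density proportional to $\sin^{N-2}\vartheta$ on $[0,\pi]$. Both factors have the required negative moment, because $K$ is bounded and $N\ge4$.

For an integer $m\ge1$ and positive numbers $\eta,k,\sigma$, we consider

$$\phi(x)=\eta\,g\bigl(kx_1,\;m\log(\|z\|/\sigma)\bigr)+\psi(z), \tag{2.2}$$

where $\psi$ is smooth, bounded, and radial, with bounded derivatives. Put

$$\varrho=\exp\mathbf E\log\|Y'\|,\quad L=m\log(\|Y'\|/\varrho),\quad y=kx_1,\quad s=m\log(\varrho h/\sigma).$$

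Then $\mathbf EL=0$, and $h=0$ corresponds to $s=-\infty$.

The function $f_h$ is invariant under orthogonal transformations of $z$. On the axis its gradient is therefore axial, and

$$\partial_1f_h=\eta kF(y,s),\qquad F(y,s)=\lambda y+\mathbf E\,g_y(y+khY_1,s+L),\qquad \lambda=\frac1{\eta k^2}. \tag{2.3}$$

Its Hessian there is block diagonal. The axial entry is $\eta k^2F_y$, and the transverse block is $\tau I$, where

$$\tau=1+n^{-1}\mathbf E\,\Delta_z\phi(x+hY). \tag{2.4}$$

In this section we treat the axial equation. The sign of $\tau$ is considered in § 3.

The profile of the well is a function $G\in C_c^\infty(R)$. With $a(\theta)=\mathbf E\,G(\theta+L)$, we will assume that

$$\mathbf E\,e^{|L|}\le C_0,\qquad a''\ge1/2\ \text{ on }[-\delta,\delta],\qquad \pm a'(\pm\delta)\ge\delta/2. \tag{2.5}$$

The well is switched on by the decreasing function $\chi(s)=(1+e^{2s})^{-1/4}$, which satisfies

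$$1-e^{2s}\le\chi(s)\le\min(1,e^{-s/2}),\qquad e^{-|t|/2}\le\frac{\chi(s+t)}{\chi(s)}\le e^{|t|/2}. \tag{2.6}$$

Each derivative of $\chi$ is bounded by a constant times $\chi(s)\min(1,e^{2s})$.

PROPOSITION 2.1. *Let $C_0\ge1$, $0<\delta\le1$, and $G\in C_c^\infty(R)$. There are positive constants $D\ge4$, $C_1$, $c_1$, $S_0$, depending only on $(C_0,\delta,G)$, and for each $S\ge S_0$ a smooth function $g$, with the following properties.*

(a) *$g(y,s)=G(y+s)$ for $2D\le y\le S+D$. The function $g$ and its partial derivatives of order at most three are bounded by $C_1\chi(s)$, and $|g_s|,|g_{ss}|\le C_1e^{2(s+S)}$. The function* (2.2) *is smooth on $R^N$, with bounded derivatives.*

(b) *Assume* (2.5), *$\lambda=c_1/S$, and*

$$kh\,\mathbf E|Y_1|\le c_1\qquad\text{whenever }s\le S. \tag{2.7}$$

*Then there is a continuous function $y(s)$ on $[-\infty,\infty)$ with $F(y(s),s)=0$ and $F_y(y(s),s)>0$. It satisfies $|y(s)+s|\le\delta$ for $-S-5D/2\le s\le-D/2$, and $y(s)\ge S$ for $s\le-S-5D/2$.*

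*Proof.* We choose the constants in the order $D,C_1,c_1,S_0$. From the start we require $D\ge4C_0^2$, $\operatorname{supp}G\subset[-D,D]$, and $S_0\ge4D$.

Let $\zeta$ be smooth, with $0\le\zeta'\le1$, $\zeta(s)=s$ on $[-3D,0]$, and $\zeta'=0$ outside $[-3D-1,1]$. Then $-3D-1\le\zeta\le1$ and $\zeta(s)\ge\min(s,0)$. Set

$$q(y,s)=\chi(s)\,(y+\zeta(s))^2/2.$$

Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let

$$\omega_0=1-\omega\Bigl(\frac{|y|}D\Bigr),\quad \omega_1=\omega\Bigl(\frac yD\Bigr)-\omega\Bigl(\frac{y-S}D\Bigr),\quad \omega_2=\omega\Bigl(\frac{y-S}D\Bigr)-\omega\Bigl(\frac{y-S-3D}D\Bigr).$$

These functions are nonnegative, they sum to one on $[-D,S+4D]$, and their first two derivatives are $O(1/D)$. Define

$$g(y,s)=\omega_0(y)\,q(y,s)+\omega_1(y)\,G(y+s)+\omega_2(y)\,q(y-S,s+S). \tag{2.8}$$

The three terms respectively pick up the minimizer, transport it, and set it down.

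The middle term vanishes unless $-S-3D\le s\le0$, and $\chi(s+S)\le\chi(s)$. This gives the bounds $C_1\chi(s)$ with $C_1$ independent of $S$. For $s<-S-3D-1$ we have

$$g(y,s)=\chi(s)g_0(y)+\chi(s+S)g_2(y),$$

where $g_0,g_2\in C_c^\infty(R)$ are bounded independently of $S$. The bounds on $g_s$ and $g_{ss}$ follow after enlarging $C_1$. Smoothness at $z=0$ also follows, since $\chi(m\log(\|z\|/\sigma))=(1+(\|z\|/\sigma)^{2m})^{-1/4}$. This proves (a).

For (b), we divide the scales into three ranges and attach an interval to each:

$$J(s)=\begin{cases}[-D,D],& s\ge-D/2,\\ [-s-\delta,-s+\delta],& -S-5D/2\le s\le-D/2,\\ [S+2D,S+4D],& s\le-S-5D/2.\end{cases}$$

At the two values of $s$ shared by adjacent ranges we consider both intervals. Let $A(y,s)=\mathbf E\,g(y,s+L)$ and $\kappa=\min(\delta/4,1/C_0)$. We claim that, for $D$ large,

$$A_{yy}\ge\kappa\chi(s)\ \text{ on }J(s),\qquad \pm A_y\ge\kappa\chi(s)\ \text{ at the ends of }J(s), \tag{2.9}$$

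with the plus sign at the right end and the minus sign at the left.

In the first range $g=q$ for $y\in J(s)$. By (2.6) and Jensen's inequality,

$$A_{yy}=\mathbf E\,\chi(s+L)\ge\chi(s)\,\mathbf E\,e^{-|L|/2}\ge\chi(s)/C_0 .$$

Moreover $A_y=\mathbf E[\chi(s+L)(y+\zeta(s+L))]$, and $-D/2-|L|\le\zeta(s+L)\le1$. Since $|L|\le e^{|L|/2}$,

$$A_y(-D,s)\le-\frac{D-1}{C_0}\chi(s),\qquad A_y(D,s)\ge\Bigl(\frac D{2C_0}-C_0\Bigr)\chi(s).$$

Thus (2.9) holds in this range.

For the second range let $Q(y,s)=\mathbf E\,q(y,s+L)$. Suppose that $-5D/2\le s\le-D/2$ and $|y+s|\le1$. On the event $|L|\le D/4$ we have $\zeta(s+L)=s+L$ and $1-\chi(s+L)\le e^{-D/2}$. By (2.5), $\mathbf E[(D+|L|)^2;\,|L|>D/4]\to0$ as $D\to\infty$, at a rate depending only on $C_0$. Hence

$$Q(y,s)=\bigl((y+s)^2+\mathbf EL^2\bigr)/2+o(1) \tag{2.10}$$

uniformly, together with its first two derivatives in $y$. Now

$$A=\omega_0\,Q(y,s)+\omega_1\,a(y+s)+\omega_2\,Q(y-S,s+S).$$

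For $s$ in the second range and $y\in J(s)$, each occurrence of $Q$ is covered by (2.10) on the support of its cutoff. The three functions being combined, and their first derivatives, are bounded there independently of $D$. Terms containing derivatives of the cutoffs are therefore $O(1/D)$. By (2.5) and (2.10), $A_{yy}\ge1/2-o(1)$ on $J(s)$, and $\pm A_y\ge\delta/2-o(1)$ at its ends. This gives (2.9).

In the third range $A=Q(y-S,s+S)$ on $J(s)$. On the event $|L|\le D/4$,

$$1-\chi(s+S+L)\le e^{-D/2},\qquad -3D-1\le\zeta(s+S+L)\le-9D/4.$$

The same tail estimate gives $A_{yy}=1-o(1)$. It also gives $A_y\le-D/4+o(1)$ at the left end and $A_y\ge D-1-o(1)$ at the right end. This proves (2.9), and we now fix $D$ and $C_1$.

It remains to pass from $A_y$ to $F$. For $s\le S$, the shift $khY_1$ in (2.3) changes the expectations of $g_y$ and $g_{yy}$ by at most

$$2C_1\,\mathbf E\bigl[\min(1,kh|Y_1|)\,\chi(s+L)\bigr]\le2C_1\sqrt{C_0c_1}\;\chi(s).$$

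Here we used (2.6), (2.7), the Cauchy–Schwarz inequality, and $\min(1,t)^2\le t$. The term $\lambda y$ increases $F_y$, and in the first range it has the favorable sign at both ends of $J(s)$. In the other two ranges $|\lambda y|\le2c_1$ and $\chi(s)\ge1/2$. So, for small $c_1$ and all $s\le S$, (2.9) holds with $F,F_y,\kappa/2$ in place of $A_y,A_{yy},\kappa$. By continuity it also holds at $s=-\infty$.

For $s>S$, the expectations of $g_y$ and $g_{yy}$ are at most $C_1C_0e^{-S/2}$ in absolute value. This is less than $\lambda/2$ if $S_0$ is large. Then $F_y>0$ on $[-D,D]$ and $\pm F(\pm D,s)>0$.

In every case, $F(\cdot,s)$ has exactly one zero in $J(s)$. This zero is interior and nondegenerate, so it varies continuously within each range. Where two ranges meet, one interval contains the other, and the zeros agree. □

Suppose that $\tau>0$ along the curve $x(h)=(y(s)/k,0)$. Then this curve is the path of `exfilter`, and it is complete. The condition $\lambda=c_1/S$ means that $k=\sqrt{S/(\eta c_1)}$, and so

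$$\|x(h)\|^2\ge S^2/k^2=\eta c_1S\qquad\text{for }s\le-S-5D/2. \tag{2.11}$$

## 3. Applications.

We apply Proposition 2.1 in two ways. For Student filters, the curvature of the quadratic keeps $\tau$ positive while the well travels through a limited range of scales. For all other filters, the profile $G$ can be chosen to keep $\tau$ positive by itself, and the range is unlimited.

### 3.1. Gaussian and Student Filters.

*Proof of the lower bound in Theorem* 1.1. Let $Y$ be given by (1.3), and take $m=\lfloor\sqrt d\rfloor$ and $\psi=0$. Since $N\ge4$ and $\nu>2$,

$$\sqrt d/2\le m\le\tfrac23\min(n,\nu).$$

We first verify (2.5) with absolute constants. Write $Z=(Z_1,Z')$. Then $L$ is the centered version of $(m/2)(\log\|Z'\|^2-\log V)$. The variables $\|Z'\|^2$ and $V$ are independent gamma variables with shapes $n/2$ and $\nu/2$; the second is absent when $\nu=\infty$.

Let $X$ be either variable and let $\mu$ be its shape. Then $\mu\ge\max(1,3d/8)$, and $t=\pm m/2$ satisfies $|t|\le2\mu/3$. For $u\ge\mu/3$ we have $(\log\Gamma)''(u)\le1/u+1/u^2\le12/\mu$. Taylor's theorem gives

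$$\log\mathbf E\,e^{t(\log X-\mathbf E\log X)}=\log\Gamma(\mu+t)-\log\Gamma(\mu)-t(\log\Gamma)'(\mu)\le6t^2/\mu\le4 .$$

Hence $\mathbf E\,e^{|L|}\le C_0=2e^8$.

Take $\delta=1$ and $G(\theta)=(1-\omega(|\theta|/T))\,\theta^2/2$. We have $|G'(\theta)|\le C|\theta|$ and $|G''|\le C$ uniformly in $T$. As $T\to\infty$, therefore, $a'(\theta)\to\theta$ and $a''(\theta)\to1$ on $[-1,1]$, uniformly in $N$ and $\nu$. One fixed $T$ gives (2.5), so the constants in Proposition 2.1 are absolute.

For a small absolute constant $0<\gamma\le1/8$, set

$$S=\gamma m\bigl(1+\log(N/d)\bigr),\quad \eta=1/C_1,\quad k=\sqrt{S/(\eta c_1)},\quad r_0=2\sqrt m,\quad \sigma=r_0e^{S/m}.$$

Assume for now that $S\ge S_0$. By part (a), $|\phi|\le1$.

To check (2.7), note that Jensen's inequality gives $\varrho^2\ge1/\mathbf E\|Y'\|^{-2}=n-2\ge N/4$. Also, $\mathbf E|Y_1|$ is bounded uniformly for $2\le\nu\le\infty$. If $s\le S$, then $h\le\sigma e^{S/m}/\varrho$. Writing $\xi=N/d\ge1$, we get

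$$\bigl(kh\,\mathbf E|Y_1|\bigr)^2\le C\,\frac{Sm}N\,e^{4S/m}\le C\gamma\,\frac{(1+\log\xi)(e\xi)^{4\gamma}}{\xi}\le C'\gamma .$$

We fix $\gamma$ so that $C'\gamma\le c_1^2$.

For the transverse block let $r=\|z\|$. Then

$$\Delta_z\phi=\eta r^{-2}\bigl(m^2g_{ss}+(n-2)mg_s\bigr).$$

Part (a) and $m\le n$ give

$$n^{-1}|\Delta_z\phi|\le2m\,r^{-2}\min\bigl(1,(r/r_0)^{2m}\bigr)\le2m/r_0^2=1/2 .$$

So $\tau\ge1/2$ at every scale. The path is complete, and (2.11) yields $\|x(0)\|^2\ge\eta c_1\gamma\Psi/2$.

Finally, if $S<S_0$, then $\Psi$ is bounded by an absolute constant. In that case take $\phi=(\sin x_1)/2$. Every $f_h$ has Hessian at least $I/2$, so the path is complete. The equation $x_1+(\cos x_1)/2=0$ gives $\|x(0)\|>0.4$. □

### 3.2. All Other Filters.

We now take $m=1$. Then $\mathbf E\,e^{|L|}$ and $\mathbf E\,e^{-5L/2}$ are finite, by (2.1) and the finite variance of $Y$. In the variable $\log\|z\|$, the Laplacian of a radial function of $z$ is $\|z\|^{-2}\mathcal T$, where

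$$\mathcal T=\partial_s^2+(n-2)\partial_s .$$

The transverse curvature supplied by the well is thus governed by

$$b(\theta)=\mathbf E\bigl[e^{-2L}(\mathcal TG)(\theta+L)\bigr].$$

PROPOSITION 3.1. *Let $N\ge4$. If the filter $K$ is neither Gaussian nor Student, then there is $G\in C_c^\infty(R)$ with $a'(0)=0$, $a''(0)=1$, and $b(0)>0$.*

*Proof.* Regard $U_1=a'(0)$, $U_2=a''(0)$, and $U_3=b(0)$ as linear functionals of $G$, and let $p$ be the density of $L$. The functional $U_2$ does not vanish identically on $\ker U_1$. If it did, $p''$ would be a multiple of $p'$ in the sense of distributions, which is impossible for a probability density on $R$.

Suppose that no suitable $G$ exists. Then $U_2$ and $U_3$ are never both positive on $\ker U_1$, so $U_3=-\beta U_2$ there for some $\beta\ge0$. Hence $U_3+\beta U_2=\alpha U_1$ for some real $\alpha$. Explicitly,

$$\int\Bigl[(e^{-2s}+\beta)\,G''+\bigl((n-2)e^{-2s}-\alpha\bigr)G'\Bigr]p\,ds=0\qquad\text{for all }G\in C_c^\infty(R).$$

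Put $P=(e^{-2s}+\beta)p$. The identity says that the distribution $P'-((n-2)e^{-2s}-\alpha)p$ is a constant. Both $p$ and $e^{-2s}p$ are integrable, so testing against wider and wider dilates of a bump function shows that the constant is zero. Thus $P$ is locally absolutely continuous and

$$P'=\frac{n-2-\alpha e^{2s}}{1+\beta e^{2s}}\,P .$$

Solving this equation, we find

$$p(s)=\begin{cases}Ce^{ns}\exp(-\alpha e^{2s}/2),&\beta=0,\\ Ce^{ns}(1+\beta e^{2s})^{-(n+\alpha/\beta)/2},&\beta>0.\end{cases}$$

The density of $Y'/\varrho$ at radius $e^s$ is proportional to $e^{-ns}p(s)$. In the first case, integrability forces $\alpha>0$, and $Y'$ is Gaussian. In the second, finite variance forces $\nu=\alpha/\beta>2$, and $Y'$ has a Student density.

The characteristic function of $Y$ is radial, so it is determined by that of $Y'$. By (1.3), $Y$ is Gaussian or Student as well. This is a contradiction. □

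*Proof of the lower bound in Theorem* 1.2. Take $G$ from Proposition 3.1. By continuity there are $\delta\in(0,1]$ and $b_0>0$ such that (2.5) holds and $b\ge b_0$ on $[-\delta,\delta]$. Let $g$ be given by Proposition 2.1. The constants below depend on $K$ but not on $S$.

The well supplies its own transverse curvature while it travels. To supply curvature where it starts and stops, we take

$$\psi(z)=-\eta\Lambda\Bigl[\chi\bigl(\log(\|z\|/\sigma)\bigr)+\chi\bigl(S+\log(\|z\|/\sigma)\bigr)\Bigr],$$

with a constant $\Lambda$ to be chosen. Set

$$\eta=1/(C_1+2\Lambda),\qquad k=\sqrt{S/(\eta c_1)},\qquad \sigma=e^{-2S}.$$

Then $|\phi|\le1$. For $s\le S$,

$$kh\le ke^{-S}/\varrho\to0\qquad\text{as }S\to\infty, \tag{3.1}$$

so (2.7) holds for large $S$.

Along the curve of Proposition 2.1, formula (2.4) becomes

$$\tau=1+\frac{\eta}{n\varrho^2h^2}\bigl[B(s)+\Lambda\Pi(s)+\Lambda\Pi(s+S)\bigr], \tag{3.2}$$

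where

$$B(s)=\mathbf E\bigl[e^{-2L}(\mathcal Tg)(y(s)+khY_1,s+L)\bigr],\qquad \Pi(s)=-\mathbf E\bigl[e^{-2L}(\mathcal T\chi)(s+L)\bigr].$$

Since $n\ge3$,

$$-\mathcal T\chi(s)=\frac{e^{2s}\bigl(n+(n-5/2)e^{2s}\bigr)}{2(1+e^{2s})^{9/4}}\ge\frac1{10}\min(e^{2s},e^{-s/2}).$$

This inequality and Proposition 2.1(a) give

$$\Pi(s)\ge c\min(e^{2s},e^{-s/2}),\qquad |B(s)|\le C\min\bigl(e^{-s/2},e^{2(s+S)}\bigr),$$

with $c$ and $C$ independent of $\Lambda$, $k$, and $\sigma$. We can therefore fix $\Lambda$ so large that

$$|B(s)|\le\Lambda\Pi(s)\ \text{ for }s\ge-2D-1,\qquad |B(s)|\le\Lambda\Pi(s+S)\ \text{ for }s\le-S-D+1 .$$

For the remaining values of $s$ we have $|y(s)+s|\le\delta$ and $2D\le y(s)\le S+D$. There $g(y(s),\cdot)=G(y(s)+\cdot)$, and the bound on third derivatives of $g$ gives

$$B(s)\ge b_0-C\,\mathbf E\bigl[e^{-2L}\min(1,kh|Y_1|)\bigr].$$

By (3.1) and dominated convergence, the right side is positive for large $S$, uniformly in these $s$.

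The bracket in (3.2) is therefore nonnegative for every $h>0$. So $\tau\ge1$, and by continuity this also holds at $h=0$. The path is complete. By (2.11), $\|x(h)\|^2\ge\eta c_1S$ whenever $h\le\varrho^{-1}e^{-3S-5D/2}$. For large $S$ this includes all $h\le e^{-4S}$, and taking $S=\ell/4$ completes the proof. □

### 3.3. Conclusions.

In these examples the curvature of the quadratic is known, the filtering is exact, and the path never bifurcates. The path also tends to the minimizer of the quadratic as $h\to\infty$. The error is produced entirely by reducing the scale. A safeguard such as the descent test on the unfiltered objective in [5] therefore gives a protection, independent of the dimension, that no filter in our class gives by itself.

The upper bounds concern the path up to its first degeneracy. For the Gaussian they remain valid across finitely many jumps to other branches of local minimizers, provided each jump lowers $f_h$, because that proof uses only bounds on $w'$. For finite $\nu$ the proof uses $w''$, and we make no such claim. We have not treated dimensions $N\le3$ or filters that are not rotation invariant.
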